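# Quantile Constrained Policy Improvement without Approximation Loss: The Sharp Trust-Region Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile constrained reinforcement learning (RL) maximizes the expected return while limiting the probability that the cumulative cost exceeds a threshold. Jung, Cho, Park and Sung proved a policy improvement condition for this problem. It requires deterministic dynamics and smooth cost distributions, and it contains an approximation loss that does not vanish with the step size. This paper removes the loss and both requirements. We construct a surrogate that gives monotonic improvement in every discounted problem with bounded rewards and costs. We then determine the penalty needed when the surrogate is an expected sum of advantages. For a step of KL divergence $\delta$, and an old cost distribution that is regular near its quantile, the optimal penalty has order $\delta^{3/4}$, and we find its optimal leading constant. With bounded cost densities or sub-Gaussian log-likelihood ratios, the optimal order is $\delta\log(1/\delta)$. A penalty linear in $\delta$ fails for every choice of advantage function, already with one state and two actions.

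## 1 Introduction

In safety-critical control, one often needs to limit the outage probability, that is, the probability that the cumulative cost $X=\sum_{t\ge0}\gamma^tc(s_t,a_t)$ exceeds a threshold $d_{th}$. This probability is at most $\epsilon_0$ exactly when the quantile $q_u^\pi$ of $X$ at level $u=1-\epsilon_0$ is at most $d_{th}$. The resulting problem is

$$\text{Maximize } V^\pi:=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big]\quad\text{subject to } q^\pi_u\le d_{th},\tag{QuantCP}$$

with Lagrangian $L_{quant}(\pi,\lambda)=V^\pi-\lambda(q_u^\pi-d_{th})$.

Jung et al. [1, Theorem 4] constructed a surrogate $L^\pi$ such that an update from $\pi$ to $\pi'$ with maximal KL divergence $\delta$ satisfies

$$L_{quant}(\pi',\lambda)-L_{quant}(\pi,\lambda)\ge L^\pi(\pi')-L^\pi(\pi)-\tilde C_1\delta-\lambda\frac{(2-\gamma)R}{(1-\gamma)^2}\frac{\epsilon}{1-\epsilon}.\tag{1}$$

Here $R$ bounds certain differences of quantiles, and $\epsilon$ measures how far the cumulative distribution functions (CDFs) of the cost are from linear on windows of radius $R$. The theorem assumes deterministic dynamics, a continuously differentiable CDF at every state, and an auxiliary cost that is Lipschitz in the KL divergence. The last term of (1) does not depend on $\delta$, so (1) cannot certify small updates.

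To see the difficulty, consider one state, two actions $a\in\{0,1\}$, cost $a/2$ and $\gamma=1/2$. The actions are the binary digits of $X$. Under the uniform policy, $X$ is uniform on $[0,1]$. Under any biased policy, its law is singular. Thus an arbitrarily small update can destroy the smoothness of the cost distribution.

Our approach is to linearize the outage probability up to the random time at which outage is decided. This needs no regularity of the new policy. From it we obtain two surrogates for the quantile (Section 3) and the following results (Sections 4 and 5).

- The *inverted surrogate* gives monotonic improvement with no approximation loss, for stochastic dynamics and without any regularity of the cost distribution.
- The *linear surrogate* is an expected sum of advantages. It gives monotonic improvement with a penalty whose leading term is
$$2^{5/4}3^{-3/4}\,\frac{(u(1-u))^{1/4}}{p}\,(T\delta)^{3/4},$$
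where $p$ is the old density at the quantile and $T$ is an expected decision time. No choice of advantage function improves the exponent or the constant.
- If the old cost densities are uniformly bounded, or the log-likelihood ratios are sub-Gaussian, the penalty improves to order $\delta\log(1/\delta)$. The logarithm is necessary in the example above.

## 2 Background and Related Works

**Constrained RL.** We consider a constrained Markov decision process $\langle\mathcal S,\mathcal A,r,c,M,\gamma\rangle$ with standard Borel state and action spaces, bounded reward $r$, cost $c\ge0$, transition kernel $M$, discount $\gamma\in(0,1)$ and initial state $s_0$. Policies are stationary. History-dependent policies are covered by enlarging the state. We write $X^\pi(s)$ for the cumulative cost from state $s$, and

$$q_v^\pi=\inf\{x:\Pr(X^\pi(s_0)\le x)\ge v\},$$

which is $+\infty$ for $v>1$. We fix $u\in(0,1)$ and $\lambda>0$, and put

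$$\sigma=\sqrt{u(1-u)},\qquad H=\frac1{\log(1/\gamma)}\le\frac1{1-\gamma}.$$

Throughout, $\pi$ is the old policy, with trajectory law $P$, expectation $\mathbb E$, cost CDF $F$ and quantile $q=q^\pi_u$. The corresponding objects for a new policy $\pi'$ are $P'$, $F'$ and $q'$. A prime never denotes a derivative. Let

$$\mathrm{kl}(s)=\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)),\qquad\delta=\sup_s\mathrm{kl}(s).$$

We consider only updates with $\delta<\infty$. We write $\rho(s,\cdot)$ for the density, with respect to $\pi(\cdot|s)$, of the absolutely continuous part of $\pi'(\cdot|s)$.

**Policy improvement bounds.** Let $A_r$ be the reward advantage of $\pi$, and let $L_r(\pi')=V^\pi+\mathbb E\sum_t\gamma^t\mathbb E_{a\sim\pi'}A_r(s_t,a)$. The coupling bound of Schulman et al. [2, Theorem 1], applied to $r$ and $-r$, states that

$$|V^{\pi'}-L_r(\pi')|\le C_r\delta\quad\text{for any }C_r\ge\frac{4\gamma\sup|A_r|}{(1-\gamma)^2}.\tag{2}$$

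Several later works treat quantile or outage constraints. Jiang et al. [3] and Li et al. [4] obtain the quantile gradient by implicit differentiation of a CDF assumed to be smooth, and prove asymptotic convergence. Tangri and Calliess [5] replace the outage constraint by a conservative moment constraint and bound its violation after a trust-region step. Lu and Yi [6] prove sample complexity and stationarity guarantees through a truncated and rounded outage event. Table 1 compares these guarantees. We know of no earlier improvement bound for $L_{quant}$ itself whose error is of smaller order than the step length $\sqrt\delta$.

*Table 1: Guarantees for RL with quantile or outage constraints.*

| Papers | Quantity controlled | Guarantee |
|---|---|---|
| Jung et al. [1] | Quantile, deterministic dynamics | Error $O(\delta)$ plus a constant |
| Li et al. [4] | Quantile, Lipschitz gradient assumed | Asymptotic convergence |
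| Tangri and Calliess [5] | Cantelli bound | Violation of order the square root of the average KL radius |
| Lu and Yi [6] | Rounded outage probability | Sample complexity, KKT residual |
| This paper, inverted surrogate | Quantile | Monotonic improvement without regularity |
| This paper, linear surrogate | Quantile | Optimal penalties $\delta^{3/4}$ and $\delta\log(1/\delta)$ |

Two of our tools are established ones. Tracking the remaining cost budget is standard for probabilistic criteria [6, 7]. Bounding a trajectory likelihood ratio by $y\ge1+\log y$ appears in Le Roux [8] and Ghosh et al. [9], and Lemma 2 below is a stopped, two-sided use of that idea. Our contribution is the passage from probabilities to quantiles, with matching lower bounds.

**Bahadur–Kiefer theory.** Bahadur [10] linearized the quantile of $n$ independent samples. Kiefer [11] showed that the remainder has exact almost sure order $(n^{-1}\log\log n)^{3/4}$, with constant $\kappa\sigma^{1/2}/p$, where

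$$\kappa=2^{5/4}3^{-3/4}.$$

Deheuvels and Mason [12] derived such results from functional laws of the iterated logarithm. The extremal problem behind Kiefer's constant reappears in our setting, where the perturbation comes from a policy update. Our logarithmic lower bound is inspired by the fact that the Takagi function is the derivative of Lebesgue's singular function in its parameter [13]. Our proofs do not rely on these results.

## 3 Surrogates for the Quantile

### 3.1 Motivation: Problem of Linearizing the Quantile

The surrogate of [1] need not have the correct slope. In the example of Section 1, take $u=3/4$ and play action $1$ with probability $1/2+\theta$. The quantile advantage of [1] equals $1$ for action $1$ and $-3/4$ for action $0$, so it predicts a change of $7\theta/2$. The outage event is almost surely $\{a_0=a_1=1\}$, and Theorem 2 below shows that the true change is $\theta+o(\theta)$.

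We therefore use the advantage of the outage probability. Define

$$Q(s,z,a)=\mathbb E_{s'\sim M(\cdot|s,a)}\Pr\big(c(s,a)+\gamma X^\pi(s')>z\big),$$

$$A(s,z,a)=Q(s,z,a)-\mathbb E_{b\sim\pi(\cdot|s)}Q(s,z,b).$$

For a threshold $x$, the remaining budget at time $t$ is $z_t^x=(x-X_t)/\gamma^t$, where $X_t=\sum_{i<t}\gamma^ic(s_i,a_i)$.

Two problems remain. The advantages $A(s_t,z_t^x,a)$ must be summed without discounting. Also, the threshold at which they should be evaluated moves with the policy.

### 3.2 Theoretical Results

All proofs are in Appendix A. The following assumption is in force throughout.

**Assumption 1 (Bounded spread).** There are $B>0$ and measurable functions $\underline x\le\overline x\le\underline x+B$ such that, under every policy and from every state $s$, the cumulative cost lies in $[\underline x(s),\overline x(s)]$ almost surely.

Bounded costs satisfy this with $\underline x=0$ and $\overline x=B=c_{\max}/(1-\gamma)$. It also holds with $B=2\gamma R/(1-\gamma)$ if some function $\Phi$ satisfies $|c(s,a)+\gamma\Phi(s')-\Phi(s)|\le\gamma R$ on all transitions and $\gamma^t\Phi(s_t)\to0$. This is the type of boundedness used in [1].

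At time $t$, the final cost is known to lie in the interval $I_t=X_t+\gamma^t[\underline x(s_t),\overline x(s_t)]$. Define the *decision time* and its mean under the old policy by

$$\tau_x=\inf\{t\ge0:x\notin I_t\},\qquad T(x)=\mathbb E\tau_x.$$

**Lemma 1.** Every interval of length $w\in(0,B]$ contains a point $x$ with

$$T(x)\le \bar T(w):=1+H\log(2eB/w).$$

If $F$ has a density bounded by $\bar p$, then $\mathbb E[\tau_x\vee\tau_y]\le1+H\log(4e\bar pB)$ for all $x,y$.

When $T(x)<\infty$, we can define

$$G_x(\pi')=\mathbb E\sum_{t<\tau_x}\mathbb E_{a\sim\pi'(\cdot|s_t)}A(s_t,z_t^x,a),\qquad D_x(\pi')=\mathbb E\sum_{t<\tau_x}\mathrm{kl}(s_t)\le T(x)\delta.$$

Both are expectations over trajectories of the old policy.

**Lemma 2.** If $T(x)<\infty$, then $|F'(x)-F(x)+G_x(\pi')|\le D_x(\pi')$.

Inverting the resulting lower bound on $F'$ gives the *inverted surrogate*

$$q_{\rm inv}(\pi')=\inf\{x:\ T(x)<\infty,\ \ F(x)-G_x(\pi')-D_x(\pi')\ge u\}.$$

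**Theorem 1.** For every $\pi'$ and every $w\in(0,B]$,

$$q^{\pi'}_u\le q_{\rm inv}(\pi')\le q^{\pi'}_{u+2\bar T(w)\delta}+w.$$

In particular, $q_{\rm inv}(\pi)=q$.

Theorem 1 allows atoms, gaps and singular parts in both cost distributions. If $F$ has a derivative $p>0$ at $q$, we also define the *linear surrogate*

$$q_{\rm lin}(\pi')=q+G_q(\pi')/p.$$

This is the implicit differentiation formula used in [3, 4], written with advantages. It is valid as soon as the old CDF is differentiable at this single point.

**Theorem 2.** Suppose $F$ has derivative $p>0$ at $q$. Then $T(q)<\infty$, and uniformly in $\pi'$ as $\delta\to0$,

$$q'=q_{\rm lin}(\pi')+o(\sqrt\delta),\qquad q_{\rm inv}(\pi')=q_{\rm lin}(\pi')+o(\sqrt\delta).$$

An explicit penalty requires a quantitative assumption. It concerns only the old policy, the initial state and a neighborhood of $q$.

**Assumption 2 (Local density).** There are $p,w_0>0$ and $K\ge0$ with $Kw_0\le p/4$ such that, on $[q-2w_0,q+2w_0]$, the law of $X$ under $P$ has a density $f$ with $|f(x)-p|\le K|x-q|$.

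Put $J=[q-w_0,q+w_0]$ and $T=\sup_{x\in J}\mathbb E[\tau_q\vee\tau_x]$. We show in Appendix A.5 that $T$ is finite and tends to $T(q)$ as $w_0\to0$.

**Theorem 3.** Under Assumption 2, if $T\delta\le p^2w_0^2/32$, then

$$|q'-q_{\rm lin}(\pi')|\le\mathcal E(\delta):=\frac{\kappa\sigma^{1/2}}p(T\delta)^{3/4}+\Big(\frac3p+\frac K{p^3}\Big)T\delta,\tag{3}$$

$$0\le q_{\rm inv}(\pi')-q'\le\frac{16\,T\delta}p.\tag{4}$$

The exponent $3/4$ has a simple explanation. The quantile moves across a set of probability $m$ of order $\sqrt\delta$, and the update can change the probability of that set by order $\sqrt{m\delta}$. Each of the next two conditions prevents the update from concentrating on such a small set.

**Theorem 4.** Under Assumption 2, uniformly in $\pi'$ as $\delta\to0$,

$$|q'-q_{\rm lin}(\pi')|\le(C_*+o(1))\,\delta\log(1/\delta)$$

in each of the following cases.

(a) Every $X^\pi(s)$ has a density bounded by $\bar p$. Here $C_*=4\bar p^2BH\sqrt T/(\gamma p^2)$.

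(b) For a fixed $v_0>0$, the updates satisfy
$$\mathbb E_{a\sim\pi(\cdot|s)}\,e^{\theta(\log\rho(s,a)+\mathrm{kl}(s))}\le e^{\theta^2v_0\delta/2}\quad\text{for all }s\text{ and }\theta\in\mathbb R.$$
Here $C_*=\sigma\sqrt{v_0HT}/p$.

Case (b) holds with $v_0=2$ for Gaussian policies whose means are updated. By Hoeffding's lemma, it also holds for small $\delta$ when $\mathcal A$ is finite and $\pi$ is bounded away from zero.

## 4 Quantile Constrained Policy Improvement

### 4.1 Overall Structure of the Update

One iteration evaluates $A_r$, $F$ and $A$ for the old policy, forms one of the two quantile surrogates, and maximizes a penalized objective over a class $\Pi$ containing $\pi$. The linear surrogate needs the advantage only at the threshold $q$. The inverted surrogate needs it over a range of thresholds, but it needs no density, and its penalty $D_x$ is already built in. By Theorem 1, the condition $q_{\rm inv}(\pi')\le d_{th}$ also certifies that $\pi'$ is feasible for (QuantCP).

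### 4.2 Policy Loss Function and Policy Improvement Condition

Define $L_{\rm inv}=L_r-\lambda q_{\rm inv}$ and $L_{\rm lin}=L_r-\lambda q_{\rm lin}$. The following theorem is our replacement for (1).

**Theorem 5.** Let Assumption 1 hold, and let the transition kernel be arbitrary.

(i) For every $\pi'$,
$$L_{quant}(\pi',\lambda)-L_{quant}(\pi,\lambda)\ge L_{\rm inv}(\pi')-L_{\rm inv}(\pi)-C_r\delta.\tag{5}$$

(ii) Under Assumption 2, for every $\pi'$ with $T\delta\le p^2w_0^2/32$,
$$L_{quant}(\pi',\lambda)-L_{quant}(\pi,\lambda)\ge L_{\rm lin}(\pi')-L_{\rm lin}(\pi)-C_r\delta-\lambda\mathcal E(\delta).\tag{6}$$
In either case of Theorem 4, for any $C>C_*$ and all small enough $\delta$, we may replace $\mathcal E(\delta)$ by $C\delta\log(1/\delta)$.

(iii) Any $\pi_{new}$ that maximizes either right side over $\Pi$, within the stated range of $\delta$, satisfies
$$L_{quant}(\pi_{new},\lambda)\ge L_{quant}(\pi,\lambda).$$
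The inequality is strict if $F$ has a positive derivative at $q$ and $\Pi$ admits a first-order improvement. This means that for some $\eta>0$, there is a sequence in $\Pi$ with $0<\delta\to0$ whose true gains are at least $\eta\sqrt\delta$.

Even without a derivative, the update in (i) can stall only near a local optimum, in the following sense.

**Corollary 1.** Take $C_r=8\gamma\|r\|_\infty/(1-\gamma)^3$ and $\Omega=2\|r\|_\infty/(1-\gamma)+\lambda B$. Suppose each $\pi_{j+1}$ maximizes the right side of (5) over $\Pi$ with old policy $\pi_j$. For every $n\ge1$, there is $j<n$ such that, for all $\pi'\in\Pi$ and $w\in(0,B]$,

$$V^{\pi'}-\lambda q^{\pi'}_{u+2\bar T(w)\delta}\le V^{\pi_j}-\lambda q_u^{\pi_j}+\frac\Omega n+2C_r\delta+\lambda w,$$

where $\delta$ is the maximal KL divergence from $\pi_j$ to $\pi'$.

## 5 Lower Bounds

### 5.1 Environments

Both environments have finitely many states, deterministic dynamics, bounded costs and zero reward. In both, $X$ is uniform on $[0,1]$ under the old policy, so $p=1$ and $K=0$.

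**StopEnv$(n,\beta)$.** Let $n\ge1$ and $\beta\in(0,1]$. The states are $0,\dots,n$ and a cost-free absorbing state, and $s_0=0$. In state $t$, an action $a\in[0,1]$ costs $\gamma^{-t}a$ and leads to absorption. The action *wait* is free and leads to $t+1$, or to absorption if $t=n$. The old policy waits with probability $1-\beta$ when $t<n$ and never waits at $n$. Otherwise it draws $a$ uniformly.

We take $[\underline x,\overline x]=[0,\gamma^{-t}]$ in state $t$ and $\{0\}$ after absorption. Then $B=\gamma^{-n}$ and $T=\sum_{t=0}^n(1-\beta)^t$.

**VoteEnv$(k)$.** Let $k$ be odd and $\gamma=2^{-1/k}$, so that $H=k/\log2$. The actions are $0$ and $1$, and time is divided into blocks of length $k$. The state records the position in the block and the number of ones played in it. The last step of block $i$ costs $\gamma b_i$, where $b_i$ is the majority action of the block. All other steps are free. Thus $X=\sum_{i\ge0}2^{-i-1}b_i$.

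The old policy is uniform, and we take $[\underline x,\overline x]=[0,2]$. Every $X^\pi(s)$ has a density bounded by $2$. The case $k=1$ is the example of Section 1.

### 5.2 Results

Call $\Lambda$ an *affine surrogate* if $\Lambda(\pi)=q$ and $\Lambda$ is affine under statewise mixtures of policies. After adding a constant, every expected sum of advantages along old trajectories has this form, including the one in [1].

Call a penalty $\mathcal P$ *valid* for $\Lambda$ if $q'\le\Lambda(\pi')+\mathcal P(\delta)$ for all $\pi'$ with small enough $\delta$. With zero reward, this is exactly a policy improvement inequality without approximation loss.

**Theorem 6.**

(a) Consider StopEnv$(n,\beta)$ with any $\gamma$ and $u$, and put $\omega=1-(1-\beta)^n$. If $C\delta^{3/4}$ is valid for some affine surrogate, then
$$C\ge\kappa\sigma^{1/2}(\omega^2/\beta)^{3/4}.$$

(b) Consider VoteEnv$(k)$ with $u=1/2$. If $C\delta\log(1/\delta)$ is valid for some affine surrogate, then $C\ge H/4$. The value $C=2H$ is valid for $q_{\rm lin}$.

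For $\beta=1$, the bound in (a) equals the leading coefficient of (3). For any fixed $\beta$, both $T$ and $\omega^2/\beta$ tend to $1/\beta$ as $n\to\infty$, so this coefficient is also optimal for long decision times. For $\beta=1/n$, we have $\omega^2/\beta\ge0.39H\log(pB)$, so the horizon factor in Lemma 1 is necessary too.

Part (b) rules out every penalty $C\delta$ for every affine surrogate. The accuracy (4) of the inverted surrogate is therefore out of reach for any advantage function. Part (b) also shows that the quantile need not have a Lipschitz gradient in the policy, even with one state and two actions.

## 6 Conclusion

We have proved a policy improvement theorem for quantile constrained RL that has no approximation loss and allows stochastic dynamics and irregular cost distributions. For surrogates built from advantages, the optimal penalty has order $\delta^{3/4}$ with Kiefer's constant. It has order $\delta\log(1/\delta)$ under bounded densities or sub-Gaussian updates. As in [1], the guarantees assume exact policy evaluation and a fixed multiplier. They concern the surrogates defined here, and they do not assert global optimality.

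## References

[1] W. Jung, M. Cho, J. Park, Y. Sung. Quantile constrained reinforcement learning: A reinforcement learning framework constraining outage probability. NeurIPS, 2022. arXiv:2211.15034.

[2] J. Schulman, S. Levine, P. Moritz, M. Jordan, P. Abbeel. Trust region policy optimization. ICML, 2015.

[3] J. Jiang, J. Hu, Y. Peng. Quantile-based deep reinforcement learning using two-timescale policy gradient algorithms. arXiv:2305.07248, 2023.

[4] C. Li, G. Ruan, H. Geng. Tilted quantile gradient updates for quantile-constrained reinforcement learning. AAAI, 2025. arXiv:2412.13184.

[5] R. Tangri, J.-P. Calliess. Cantelli constrained policy optimization. arXiv:2601.22993, 2026.

[6] C. Lu, H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

[7] Y. Chow, M. Ghavamzadeh, L. Janson, M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. JMLR 18, 2018.

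[8] N. Le Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.

[9] D. Ghosh, M. C. Machado, N. Le Roux. An operator view of policy gradient methods. NeurIPS, 2020.

[10] R. R. Bahadur. A note on quantiles in large samples. Ann. Math. Statist. 37, 1966.

[11] J. Kiefer. On Bahadur's representation of sample quantiles. Ann. Math. Statist. 38, 1967.

[12] P. Deheuvels, D. M. Mason. A functional LIL approach to pointwise Bahadur–Kiefer theorems. Probability in Banach Spaces 8, 1992.

[13] M. Hata, M. Yamaguti. The Takagi function and its generalization. Japan J. Appl. Math. 1, 1984.

## A Proofs

### A.1 Change of Measure

Let $\mathcal F_t$ be generated by $(s_0,a_0,\dots,s_t)$ and an independent uniform variable $U$, which is used only to break ties.

Under both $P$ and $P'$, almost surely $X\in I_t$ for all $t$, and $I_t$ has length at most $B\gamma^t$. Hence, up to sets that are null for both measures, $\{X=x\}=\{\tau_x=\infty\}$, and the events $\{X<x\}$ and $\{X>x\}$ are determined by $I_{\tau_x}$. We treat all three as members of $\mathcal F_{\tau_x}$. Put $\ell_t=\log\rho(s_t,a_t)$.

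**Lemma 3.** Let $\tau$ be a stopping time with $\mathbb E\tau<\infty$, and let $D=\mathbb E\sum_{t<\tau}\mathrm{kl}(s_t)$.

(a) Suppose finitely many disjoint events in $\mathcal F_\tau$ have probabilities $m_i$ under $P$ and $m_i'$ under $P'$. Then, with $0/0=0$,
$$\sum_i\frac{(m_i-m_i')^2}{\max(m_i,m_i')}\le2D,\qquad|m_i-m_i'|\le\min\Big\{\sqrt{D/2},\ \sqrt{2m_iD}+2D\Big\}.$$

(b) Let $N\in\mathcal F_\tau$, and let $Y_t:\mathcal A\to[0,1]$ be $\mathcal F_t$-measurable random functions with $Y_t(a_t)=P(N\mid\mathcal F_t,a_t)$. Put $Z=\mathbb E[1_N\sum_{t<\tau}\ell_t]$. Then both
$$P'(N)-P(N)\quad\text{and}\quad\mathbb E\sum_{t<\tau}\big(\mathbb E_{a\sim\pi'(\cdot|s_t)}Y_t(a)-\mathbb E_{a\sim\pi(\cdot|s_t)}Y_t(a)\big)$$
lie in $[Z,Z+D]$.

*Proof.* We have $\mathbb E[\ell_t\mid\mathcal F_t]=-\mathrm{kl}(s_t)$ and $\mathbb E[|\ell_t|\mid\mathcal F_t]\le\delta+2$. Hence $\sum_{t<\tau}|\ell_t|$ is integrable.

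On $\mathcal F_\tau$, the absolutely continuous part of $P'$ with respect to $P$ has density $\exp\sum_{t<\tau}\ell_t$. Indeed, this is the finite-horizon likelihood ratio on each event $\{\tau=n\}$, and $\{\tau=\infty\}$ is $P$-null. Thus the KL divergence from $P$ to $P'$ on $\mathcal F_\tau$ equals $D$. We do not need $\tau$ to be finite under $P'$.

(a) Complete the events to a partition. Data processing gives

$$\sum_i\big[m_i\log(m_i/m_i')-m_i+m_i'\big]\le D.$$

By Taylor's theorem in $m_i$, each summand is at least $(m_i-m_i')^2/(2\max(m_i,m_i'))$. This proves the first inequality. For $d=|m_i-m_i'|$ it implies $d^2\le2D(m_i+d)$, so $d\le\sqrt{2m_iD}+2D$. The remaining bound is Pinsker's inequality.

(b) Let $\mu$ and $\nu=\varrho\mu+\nu_\perp$ be probability measures, with $\nu_\perp$ singular to $\mu$ and $\mathrm{KL}(\mu\|\nu)<\infty$. For $0\le\varphi\le1$,

$$\int\varphi\,d(\nu-\mu)-\int\varphi\log\varrho\,d\mu=\int\varphi\,(\varrho-1-\log\varrho)\,d\mu+\int\varphi\,d\nu_\perp\in[0,\mathrm{KL}(\mu\|\nu)].\tag{7}$$

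The inclusion holds because the middle expression is nondecreasing in $\varphi$, and it equals $0$ at $\varphi=0$ and the KL divergence at $\varphi=1$.

Applying (7) on $\mathcal F_\tau$ with $\varphi=1_N$ proves the first assertion. For the second, apply (7) to the action distributions at $s_t$ with $\varphi=Y_t$, sum over $t<\tau$, and take expectations. Conditioning on $(\mathcal F_t,a_t)$ gives $\mathbb E\sum_{t<\tau}Y_t(a_t)\ell_t=Z$, which completes the proof. ∎

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Since $X\in I_t$,

$$t<\tau_x\ \Longrightarrow\ |X-x|\le B\gamma^t.\tag{8}$$

Hence $\tau_x\le1+H\log_+(B/|X-x|)$. The average of this logarithm over $x$ in an interval of length $w$ is largest when the interval is centered at $X$. It is therefore at most

$$\frac2w\int_0^{w/2}\log(B/y)\,dy=\log(2eB/w).$$

By Tonelli's theorem, the average of $T(x)$ over the interval is at most $\bar T(w)$. This proves the first claim.

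For the second claim, let $W=\min(|X-x|,|X-y|)$, so that $P(W\le t)\le4\bar pt$. Since $\bar pB\ge1$,

$$\mathbb E\log_+(B/W)\le\int_0^\infty\min(1,4\bar pBe^{-v})\,dv=\log(4e\bar pB).$$

Now use $\tau_x\vee\tau_y\le1+H\log_+(B/W)$. ∎

*Proof of Lemma 2.* Apply Lemma 3(b) with $\tau=\tau_x$, $N=\{X>x\}$ and $Y_t=Q(s_t,z_t^x,\cdot)$. Both $F(x)-F'(x)$ and $G_x$ lie in one interval of length $D_x$. ∎

### A.3 Proof of Theorem 1

By Lemma 2, every $x$ in the set defining $q_{\rm inv}$ has $F'(x)\ge u$. Hence $q'\le q_{\rm inv}(\pi')$. The other side of Lemma 2 gives

$$T(x)<\infty\ \text{ and }\ F'(x)\ge u+2D_x\quad\Longrightarrow\quad q_{\rm inv}(\pi')\le x.\tag{9}$$

Let $y=q^{\pi'}_{u+2\bar T(w)\delta}$, which we may assume finite. By Lemma 1, some $x\in[y,y+w]$ has $T(x)\le\bar T(w)$. This $x$ satisfies the hypothesis of (9), which proves the upper bound. Finally, take $\pi'=\pi$ and let $w\to0$. ∎

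### A.4 Proof of Theorem 2

Differentiability gives $F(q)=u$ and $P(|X-q|\le y)=O(y)$. Thus $T(q)<\infty$ by (8). Since $0\le Q\le1$, Pinsker's inequality gives $|G_q|\le T(q)\sqrt{\delta/2}$. Hence $q_{\rm lin}-q=O(\sqrt\delta)$.

Fix $\eta>0$ and put $w=\eta\sqrt\delta$. By Lemma 1, choose

$$x_+\in[q_{\rm lin}+w,\ q_{\rm lin}+2w],\qquad x_-\in[q_{\rm lin}-2w,\ q_{\rm lin}-w]$$

with $T(x_\pm)=O(\log(1/\delta))$.

Apply Lemma 3(a) with $\tau=\tau_q\vee\tau_{x_\pm}$ to the event $\{q\wedge x_\pm<X\le q\vee x_\pm\}$. Its $P$-probability is $O(\sqrt\delta)$, and $D=O(\delta\log(1/\delta))$. Its probabilities under $P$ and $P'$ therefore differ by $o(\sqrt\delta)$. Together with Lemma 2 at $q$, this gives

$$F'(x_\pm)=F'(q)+F(x_\pm)-F(q)+o(\sqrt\delta)=u+p(x_\pm-q_{\rm lin})+o(\sqrt\delta).$$

All these estimates are uniform in $\pi'$. For small $\delta$, we obtain $F'(x_-)<u$ and $F'(x_+)\ge u+2D_{x_+}$. By Theorem 1 and (9), $x_-\le q'\le q_{\rm inv}\le x_+$. Since $\eta$ is arbitrary, the theorem follows. ∎

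### A.5 Proof of Theorem 3

Assumption 2 gives $p/2\le f\le3p/2$ on $[q-2w_0,q+2w_0]$, and hence $pw_0\le1/2$. By (8), there is a constant $C_0$ such that

$$P(\tau_q\vee\tau_x>t)\le C_0\gamma^t\qquad\text{for all }x\in J,\ t\ge0.\tag{10}$$

Thus $T<\infty$. Moreover, $\mathbb E[\tau_q\vee\tau_x]-T(q)=\sum_tP(\tau_q\le t<\tau_x)$. Each term tends to zero as $x\to q$, because the intervals $I_t$ are closed. Dominated convergence shows that $T\to T(q)$ as $w_0\to0$.

Put $\Delta=T\delta$ and $h=q'-q$.

*Step 1: localization.* Lemma 3(a) gives $|F'-F|\le\sqrt{\Delta/2}\le pw_0/8$ on $J$. Also $F(q+w_0)\ge u+pw_0/2$ and $F(q-w_0)\le u-pw_0/2$. Hence $q'\in J$, and $\tau=\tau_q\vee\tau_{q'}$ has mean at most $T$.

*Step 2: a partition into three events.* Let

$$N_0=\{X\le q\},\qquad N_1=\{X<q'\}\cup\{X=q',\ U\le\xi\},$$

where $\xi\in[0,1]$ is chosen so that $P'(N_1)=u$. These events are nested and belong to $\mathcal F_\tau$. Let $N$ be their symmetric difference, and put $m=P(N)$ and $m'=P'(N)$.

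Partition the sample space into $N_0\cap N_1$, $N$ and the rest. The probabilities of the three cells are as follows.

| Case | Under $P$ | Under $P'$ |
|---|---|---|
| $h>0$ | $(u,\ m,\ 1-u-m)$ | $(u-m',\ m',\ 1-u)$ |
| $h\le0$ | $(u-m,\ m,\ 1-u)$ | $(u,\ m',\ 1-u-m')$ |

Put $y=\min(m,m')$ and $d=|m-m'|$. Since $1/u+1/(1-u)=1/\sigma^2$, Lemma 3(a) gives in both cases

$$\frac{y^2}{\sigma^2}+\frac{d^2}{y+d}\le2\Delta,\qquad m\le\sqrt{\Delta/2}.\tag{11}$$

Let $b=2\Delta-y^2/\sigma^2\in[0,2\Delta]$. Then $d^2\le b(y+d)$, so $d\le\sqrt{by}+b$. The function $by=2\Delta y-y^3/\sigma^2$ is maximal at $y=\sigma\sqrt{2\Delta/3}$, where it equals $\kappa^2\sigma\Delta^{3/2}$. Therefore

$$d\le\kappa\sigma^{1/2}\Delta^{3/4}+2\Delta.\tag{12}$$

*Step 3: from probabilities to quantiles.* Let $\varsigma=1$ if $h>0$ and $\varsigma=-1$ otherwise. Then $F(q')-u=\varsigma m$ and $u-F'(q)=\varsigma m'$. Assumption 2 and (11) give

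$$|h|\le\frac{2m}p\le\frac{\sqrt{2\Delta}}p\le\frac{w_0}4,\qquad|ph-\varsigma m|\le\frac{Kh^2}2\le\frac{K\Delta}{p^2}.\tag{13}$$

Lemma 2 gives $|\varsigma m'-G_q|\le\Delta$. Hence

$$p\,|q'-q_{\rm lin}|=|ph-G_q|\le d+(1+K/p^2)\Delta.\tag{14}$$

Combining (12) and (14) proves (3).

*Step 4: the inverted surrogate.* Put $x=q'+16\Delta/p$. Since $16\Delta/p\le pw_0^2/2\le w_0/4$, we have $x\in J$. Let $m_1$ and $m_1'$ be the probabilities of $\{q'<X\le x\}$ under $P$ and $P'$. Then $m_1\ge8\Delta$.

The stopping time $\tau_{q'}\vee\tau_x$ has mean at most $2T$. If $m_1'<m_1$, Lemma 3(a) therefore gives $(m_1-m_1')^2\le4\Delta m_1\le m_1^2/2$. In all cases, $m_1'\ge m_1/4\ge2\Delta$. Thus $F'(x)\ge u+2\Delta\ge u+2D_x$. Now (9) and Theorem 1 prove (4). ∎

### A.6 Proof of Theorem 4

We keep the notation of Appendix A.5. By (14), it suffices to show that $d\le(pC_*+o(1))\delta\log(1/\delta)$.

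(a) Up to a $P$-null set, $N$ is the event that $X$ lies between $q$ and $q'$. In Lemma 3(b), we may therefore take

$$Y_t(a)=|Q(s_t,z^q_t,a)-Q(s_t,z_t^{q'},a)|\le\min(1,\ \bar p|h|\gamma^{-t-1}).$$

By (8), $P(\tau>t)\le4\bar pB\gamma^t$. Lemma 3(b) and Pinsker's inequality give

$$d\le\Delta+\sqrt{\delta/2}\,\sum_{t\ge0}4\bar pB\gamma^t\min(1,\ \bar p|h|\gamma^{-t-1}).$$

Splitting the sum at $n=\lceil H\log(1/\delta)\rceil$ yields

$$d\le\Delta+4\bar pB\sqrt{\delta/2}\,\Big(\frac{n\bar p|h|}\gamma+\frac\delta{1-\gamma}\Big).$$

Substituting $|h|\le\sqrt{2T\delta}/p$ from (13) proves the claim.

(b) Let $S=\sum_{t<\tau}(\ell_t+\mathrm{kl}(s_t))$. In the notation of Lemma 3(b), both $m'-m$ and $\mathbb E[1_NS]$ lie in $[Z,Z+\Delta]$. Hence $d\le\Delta+|\mathbb E[1_NS]|$, and we may assume $m>0$.

By the sub-Gaussian condition, $\exp\sum_{t<n}[\theta(\ell_t+\mathrm{kl}(s_t))-\theta^2v_0\delta/2]$ is a nonnegative supermartingale. Its value at $\tau$ has mean at most $1$, and so conditional mean at most $1/m$ given $N$. Jensen's inequality gives

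$$\theta\,\mathbb E[S\mid N]-\tfrac12\theta^2v_0\delta\,\mathbb E[\tau\mid N]\le\log(1/m)\qquad\text{for all }\theta\in\mathbb R.$$

Optimizing over $\theta$, we obtain $|\mathbb E[S\mid N]|\le\sqrt{2v_0\delta\,\mathbb E[\tau\mid N]\log(1/m)}$.

By (10), $\mathbb E[\tau1_N]\le nm+C_0\gamma^n/(1-\gamma)$ for every $n$. The choice $n=\lceil H\log(1/m)\rceil$ gives $\mathbb E[\tau\mid N]\le H\log(1/m)+O(1)$. Since $m\to0$ uniformly,

$$d\le\Delta+(1+o(1))\sqrt{2v_0H\delta}\ m\log(1/m).$$

Finally, (11) and (12) give $m\le y+d\le(1+o(1))\sigma\sqrt{2T\delta}$, and $m\log(1/m)$ is increasing near zero. Hence $d\le(1+o(1))\sigma\sqrt{v_0HT}\,\delta\log(1/\delta)$. ∎

### A.7 Proof of Policy Improvement Condition

*Proof of Theorem 5.* We have $L_r(\pi)=V^\pi$, and both quantile surrogates equal $q$ at $\pi$. By (2), $V^{\pi'}\ge L_r(\pi')-C_r\delta$. Combining this with $q'\le q_{\rm inv}$ proves (i). Combining it with Theorem 3 or Theorem 4 proves (ii).

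Both right sides vanish at $\pi'=\pi$, so their maxima are nonnegative. If $F$ has a positive derivative at $q$, then (2) and Theorem 2 show that each right side differs from the true gain by $o(\sqrt\delta)$. Along a first-order improving sequence, it is therefore eventually positive. This proves (iii). ∎

*Proof of Corollary 1.* The stated $C_r$ is admissible in (2) for every policy, because $|A_r|\le2\|r\|_\infty/(1-\gamma)$. All values of $L_{quant}(\cdot,\lambda)$ lie in an interval of length $\Omega$. Hence some step $j<n$ gains at most $\Omega/n$.

By (5) and the maximality of $\pi_{j+1}$, this gain is at least the right side of (5) at every $\pi'\in\Pi$. By (2) and Theorem 1, that right side is at least

$$V^{\pi'}-2C_r\delta-\lambda\big(q^{\pi'}_{u+2\bar T(w)\delta}+w\big)-\big(V^{\pi_j}-\lambda q_u^{\pi_j}\big).$$

Rearranging proves the claim. ∎

### A.8 Proof of Theorem 6

We first show that the surrogate is forced. Suppose a penalty of order $o(\sqrt\delta)$ is valid for $\Lambda$. Let $\pi'=\rho\pi$ with $|\rho-1|\le1/2$. The policies $\pi_\theta=\pi+\theta(\pi'-\pi)$, $|\theta|\le1$, have $\delta=O(\theta^2)$. Theorem 2 and validity give

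$$\theta\,\big(q_{\rm lin}(\pi')-\Lambda(\pi')\big)\le o(|\theta|).$$

Letting $\theta\to0$ from both sides shows that $\Lambda(\pi')=q_{\rm lin}(\pi')$. It therefore suffices to bound $q'-q_{\rm lin}$ from below along policies with $\rho\to1$ uniformly.

(a) For small $y>0$, put $d=\sqrt2\,y^{3/2}/\sigma$ and $m=y+d$. Define

$$\phi=\begin{cases}-y/u&\text{on }[0,u],\\-d/m&\text{on }(u,u+m],\\ m/(1-u-m)&\text{on }(u+m,1].\end{cases}$$

Then $\int\phi=0$. As $y\to0$, we have $\|\phi\|_\infty\to0$ and

$$\int\phi^2=\frac{y^2}u+\frac{d^2}m+\frac{m^2}{1-u-m}\sim\frac{3y^2}{\sigma^2}.$$

Let $\pi'$ keep the waiting probabilities of $\pi$, but draw $a$ with density $1+\phi/\omega$ in the states $t<n$. The process stops in one of these states with probability $\omega$. Hence $X$ has the positive density $1+\phi$ under $\pi'$.

Since $F'(u+m)=u-y+m-d=u$, we have $q'=u+m$. Also

$$G_q=\sum_{t<n}(1-\beta)^t\beta\int_u^1\frac\phi\omega=y.$$

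Thus $q'-q_{\rm lin}=d$. Finally,

$$\delta=-\beta\int\log(1+\phi/\omega)\sim\frac{3\beta y^2}{2\omega^2\sigma^2}.$$

Eliminating $y$ gives $d\sim\kappa\sigma^{1/2}(\omega^2\delta/\beta)^{3/4}$, which proves (a).

(b) Let $\pi'$ play action $1$ with probability $1/2+\theta$ in every state. Then $\delta=-\frac12\log(1-4\theta^2)\sim2\theta^2$.

The bits $b_i$ are independent with mean $1/2+\vartheta$, where $\vartheta$ is an odd polynomial in $\theta$ that is increasing on $[-1/2,1/2]$. Its slope $\mu$ at zero is $k$ times the probability that a given vote is pivotal. Thus

$$\vartheta=\mu\theta+O(\theta^3),\qquad\mu=k\binom{k-1}{(k-1)/2}2^{1-k}\ge\sqrt{k/2},$$

where we used $\binom{2l}l4^{-l}\ge1/(2\sqrt l)$ for $l\ge1$.

Under both policies, $\{X>1/2\}$ equals $\{b_0=1\}$ almost surely. Lemma 2 gives $G_q=\vartheta+O(\theta^2)$. Since $G_q$ is linear in $\theta$, it equals $\mu\theta$.

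The CDF $F'$ is continuous and strictly increasing on $[0,1]$, and for $j\ge1$,

$$F'\big(\tfrac12+2^{-j-1}\big)=\big(\tfrac12-\vartheta\big)+\big(\tfrac12+\vartheta\big)\big(\tfrac12-\vartheta\big)^j.$$

By the intermediate value theorem, we can choose $\vartheta\in(0,2^{-j-1})$ with

$$\vartheta=2^{-j-1}(1+2\vartheta)(1-2\vartheta)^j.$$

For this choice, $q'=\frac12+2^{-j-1}$. As $j\to\infty$, we have $j\vartheta\to0$. Hence $\vartheta\sim2^{-j-1}$ and $\log(1/\delta)\sim2j\log2$. Therefore

$$q'-q_{\rm lin}=2^{-j-1}-\vartheta+O(\vartheta^3)\sim2j\vartheta^2\sim\frac{\mu^2}{2\log2}\,\delta\log(1/\delta).$$

The coefficient is at least $k/(4\log2)=H/4$.

For the upper bound, consider any policy $\pi'(1|s)=1/2+\theta_s$ with small $\delta$. Under $\pi$, the variable $\log\rho(s,a)+\mathrm{kl}(s)$ takes the values $\pm\operatorname{artanh}(2\theta_s)$ with equal probability. Since $\operatorname{artanh}^2(2\theta_s)\sim2\,\mathrm{kl}(s)$, Theorem 4(b) applies with $v_0=3$. Lemma 1 and $H\ge1/\log2$ give $T\le1+H\log(8e)\le4H$. Hence $C_*\le\sqrt3\,H<2H$. ∎
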